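# Theory on Resampling in Diffusion Inpainting: The Exact Bias of RePaint

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models trained on complete images are routinely used to fill in missing pixels without retraining. A standard method is RePaint, which pastes a noisy copy of the known pixels into the iterate and repeats each denoising step several times. Beyond linear data models, it has remained open whether enough repetitions produce the correct conditional distribution. In this paper, we determine what RePaint converges to. It is consistent whenever the missing and known pixels have finite mutual information. On manifold data it is generally inconsistent, even with exact scores. Its limit is the true conditional law reweighted by $e^{-\kappa/2}$, where $\kappa$ is an explicit measure of how strongly a completion depends on the known pixels. RePaint can also fail on a finite budget. We give a two-component Gaussian mixture on which it fails with any subexponential number of steps, and we show that an exponentially small $L^2$ score error defeats it on a single Gaussian. Both effects come from redrawing the noise on the known pixels. If this noise is drawn only once, the bias disappears, and we obtain a non-asymptotic guarantee under $L^2$-accurate scores whose mismatch term decays as $1/R$ in the number $R$ of repetitions.

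## 1 Introduction

Diffusion models [1, 2] generate data by reversing a Gaussian noising process with learned score functions. One trained model can serve many conditional tasks. The basic example is inpainting: a signal $X=(U,Y)$ has a missing block $U$ and a known block $Y=y$, and one wants a sample from $P(\cdot\mid y)$ using only the *unconditional* scores.

The simplest zero-shot approach is **replacement** [2]. It runs the unconditional sampler and overwrites the known block with a noisy copy of $y$ at each step. Its drift is not the conditional score, and refining the steps does not remove the resulting error [3]. **RePaint** [4] addresses this by *resampling*: after a denoising step, it adds noise back and denoises again, $R$ times in all. This markedly improves image quality, and the method is widely used.

The theory of resampling is much less developed. Recovery guarantees are known for data on a linear subspace [5]. The inner loop resembles Langevin dynamics [6], but at a fixed noise level it is not an exact conditional sampler [7]. The latter observation does not decide consistency, because the noise level tends to zero. To our knowledge, the limiting output law of RePaint has not been identified for general data.

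In this paper, we answer two questions. (i) For which data distributions does unlimited resampling yield $P(\cdot\mid y)$, and what does it yield otherwise? (ii) What can resampling guarantee with a finite budget and learned scores?

### 1.1 Our Contributions

The main difficulty is that RePaint converges to a *geometric* mean of conditional densities, which become singular as the noise vanishes. We divide it by the corresponding arithmetic mean. The quotient lies in $[0,1]$, so it suffices to compute it near typical data points.

**The Limit of RePaint:** We identify the limit at every final noise level (Theorem 1), and we prove consistency when $I(U;Y)<\infty$ (Theorem 2).

**An Exact Formula for the Bias:** For data with tangent spaces, RePaint converges to a law proportional to $e^{-\kappa(u,y)/2}P(du\mid y)$ (Theorem 3). This gives a necessary and sufficient condition for consistency. It covers the outputs of standard generator networks, and mixtures whose components have different dimensions.

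**A Finite-Budget Lower Bound:** We give an example in which the missing block almost always copies the known block, yet RePaint almost never returns anything near that copy (Theorem 4). The result holds for all jump lengths.

**A Guarantee for Frozen Noise:** Reusing one noise vector on the known block restores consistency. We prove a discrete-time KL bound for this sampler without smoothness assumptions (Theorem 5). The bound is polynomial on a class of multimodal targets that contains our hard example.

### 1.2 Related Work

**Analyses of RePaint:** The closest work is [5], which proves linear convergence of an index-corrected RePaint for data on a linear subspace. The Langevin interpretation appears in [6]. Modified inner loops are proposed in [7, 8], and [8] proves a conditional total-variation bound for its Langevin-RePaint sampler. Theorems 1–4 concern the original fresh-noise mechanism. At a fixed level, this mechanism is stochastic gradient Langevin dynamics [9], and Theorem 1 is an averaging argument of a standard kind.

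**Holding the Noise Fixed:** This idea is not ours. The inpainting algorithm of [10] fixes the noise on the known block within each level, and [6] compares several noising schemes empirically. We show that the choice decides both consistency and robustness.

**KL Analyses:** For single-pass zero-shot samplers, [11] splits the KL error along the target's path into initialization, estimation, discretization and accumulated mismatch terms. We use this decomposition in Theorem 5. We bound the mismatch by a Wasserstein action, as in [12], using a shifted auxiliary chain in the style of [13]. Our discretization term is linear in the dimension, as in [14].

**Other Posterior Samplers:** Different algorithms are analyzed in [3, 15, 16, 17]. Under cryptographic assumptions, no posterior sampler is efficient for all priors [18].

## 2 Problem Setup

### 2.1 Background on Diffusion Inpainting

Let $X=(U,Y)\in\mathbb R^n\times\mathbb R^p$ have law $P$, and let $P_Y$ be the law of $Y$.

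**Forward Process:** For $\tau>0$, let $X_\tau=(U_\tau,Y_\tau)=X+\sqrt\tau Z$, where $Z$ is an independent standard Gaussian. Write $q_\tau(u,v)$ for its density and $q_\tau(u\mid v)$ for the conditional density of $U_\tau$ given $Y_\tau=v$. The missing block of the unconditional score is
$$s_\tau(u,v):=\nabla_u\log q_\tau(u,v)=\nabla_u\log q_\tau(u\mid v).$$

**Performance Metrics:** We use the KL divergence, the Wasserstein distance $W_2$, and the bounded-Lipschitz distance $d_{\rm BL}$, which metrizes weak convergence.

### 2.2 Resampling Samplers

A *schedule* consists of levels $\tau_0,\dots,\tau_N$ and steps $0<h_k\le\tau_k$ such that $f_k:=\tau_{k+1}-\tau_k+h_k\ge0$ for $k<N$. Iteration $k$ denoises from $\tau_k$ to $\tau_k-h_k$ and then adds noise of variance $f_k$. Starting from $U^{(0)}\sim\mathcal N(0,(1+\tau_0)I_n)$, the missing block evolves as
$$U^{(k+1)}=U^{(k)}+h_k\,s_{\tau_k}\big(U^{(k)},\,y+\sqrt{\tau_k}\,\xi_k\big)+\sqrt{h_k+f_k}\,Z_k, \tag{1}$$
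where the $Z_k$ are independent standard Gaussians. We compare two samplers.

* **RePaint:** the $\xi_k\sim\mathcal N(0,I_p)$ are independent.
* **Frozen-noise sampler:** $\xi_k=\xi$ for a single $\xi\sim\mathcal N(0,I_p)$.

The schedule of [4, Algorithm 1] visits each level of a decreasing grid $R$ times. Its variants with longer jumps are also schedules in our sense. Appendix B derives (1) from the usual DDPM notation.

## 3 RePaint with Unlimited Resampling

In this section the scores are exact.

### 3.1 Technical Assumptions

**Assumption 1 (Finite Second Moment).** $\mathbb E\|X\|^2<\infty$.

This assumption is in force throughout the paper.

**Assumption 2 (Confinement).** For each compact interval of positive levels, there are $c_1,c_2>0$ such that, for all $\tau$ in the interval and all $u,v$,
$$\langle u,s_\tau(u,v)\rangle\le-c_1\|u\|^2+c_2(1+\|v\|^2).$$

Assumption 2 keeps an arbitrarily long run from escaping to infinity. It is needed only for Theorem 1.

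A probability measure $\mu$ has *tangent space* $\mathsf T$ at $x$ if $\mathsf T$ is a linear subspace of some dimension $m\ge0$ and, for some $\theta\in(0,\infty)$,
$$\lim_{\sigma\to0}\sigma^{-m}\int\varphi\Big(\frac{x'-x}{\sigma}\Big)\mu(dx')=\theta\int_{\mathsf T}\varphi\,d\mathcal H^m\qquad\text{for all }\varphi\in C_c. \tag{2}$$
Here $\mathcal H^m$ is the $m$-dimensional Hausdorff measure.

**Assumption 3 (Tangent Spaces).** $P$ has a tangent space $\mathsf T(x)$ at $P$-almost every $x$, and $P_Y$ has a tangent space $\mathsf S(y)$ at $P_Y$-almost every $y$.

This is a weak form of the manifold hypothesis. The dimensions may vary from point to point, and no bounds on curvature or density are required.

**Proposition 1.** *Assumption 2 holds if $P$ has bounded support or is a finite mixture of possibly degenerate Gaussians. Assumption 3 holds for every countable mixture of laws of the form $G(\zeta)$, where $\zeta$ has a Lebesgue density and $G$ is real-analytic on an open set of full measure.*

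The second class contains all densities, all discrete laws, and the outputs of feedforward networks with Gaussian inputs and ReLU, tanh or GELU activations.

### 3.2 The Limiting Distribution

We first define unlimited resampling.

**Definition 1 (Exhaustive Schedules).** Consider a sequence of schedules with levels in a fixed interval $[\tau,\bar\tau]$ and final level $\tau_N=\tau>0$. It is *exhaustive* if $\max_kh_k\to0$, $\sum_kh_k\to\infty$, and, for each $t_*>0$,
$$\max\Big\{\tau_k-\tau:\ \sum_{j>k}h_j\le t_*\Big\}\to0 .$$

For the schedule of [4, Algorithm 1], this maximum is at most $t_*/R+\max_kh_k$. That schedule is therefore exhaustive whenever the mesh tends to zero and $R\to\infty$, at any relative speed.

For $\xi\sim\mathcal N(0,I_p)$, define the arithmetic and geometric means
$$a_\tau(u\mid y):=\mathbb E_\xi\,q_\tau(u\mid y+\sqrt\tau\xi),\qquad g_\tau(u\mid y):=\exp\mathbb E_\xi\log q_\tau(u\mid y+\sqrt\tau\xi).$$
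Jensen's inequality gives $g_\tau\le a_\tau$, and $a_\tau(\cdot\mid y)$ is a probability density. Let $\pi_\tau(\cdot\mid y)$ be the probability density proportional to $g_\tau(\cdot\mid y)$.

**Theorem 1 (Limit at a Fixed Noise Level).** *Suppose that Assumption 2 holds, and fix $y$. Along any exhaustive sequence of schedules, the output law of RePaint converges weakly to $\pi_\tau(\cdot\mid y)$. The output law of the frozen-noise sampler converges weakly to $a_\tau(\cdot\mid y)$.*

We call a sampler *consistent* if the $d_{\rm BL}$ distance between this limit and $P(\cdot\mid Y)$ tends to zero in expectation as $\tau\to0$.

**Theorem 2 (Consistency).**

*(a) For every $P$, we have $\mathbb E\,d_{\rm BL}\big(a_\tau(\cdot\mid Y),P(\cdot\mid Y)\big)\to0$ as $\tau\to0$.*

*(b) For every $P$ and $\tau>0$,*
$$\mathbb E\,\mathrm{KL}\big(P(\cdot\mid Y)*\mathcal N(0,\tau I_n)\,\big\|\,\pi_\tau(\cdot\mid Y)\big)\le I(U_\tau;Y\mid Y_\tau).$$
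*If $I(U;Y)<\infty$, the right side tends to zero as $\tau\to0$, and so does $\mathbb E\,d_{\rm BL}\big(\pi_\tau(\cdot\mid Y),P(\cdot\mid Y)\big)$.*

Part (b) covers, for example, discrete data of finite entropy and finite mixtures of nondegenerate Gaussians. On a manifold, however, $I(U;Y)$ is often infinite. To treat this case, let $H$ be the orthogonal projection of $\mathbb R^{n+p}$ onto the known coordinates. Define the **context sensitivity** at $x=(u,y)$ by
$$\kappa(x):=\dim\mathsf S(y)-\operatorname{Tr}\big(H\,\Pi_{\mathsf T(x)}\big), \tag{3}$$
where $\Pi_{\mathsf T}$ is the orthogonal projection onto $\mathsf T$. Our main result is the following.

**Theorem 3 (Exact Bias of RePaint).** *Suppose that Assumption 3 holds, and define*
$$\pi_0(du\mid y):=\frac{e^{-\kappa(u,y)/2}\,P(du\mid y)}{\mathbb E\,[e^{-\kappa(X)/2}\mid Y=y]} .$$
*Then $\mathbb E\,d_{\rm BL}\big(\pi_\tau(\cdot\mid Y),\pi_0(\cdot\mid Y)\big)\to0$ as $\tau\to0$. Consequently, under Assumptions 2 and 3, RePaint is consistent if and only if $\kappa(X)$ is almost surely a function of $Y$.*

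To interpret (3), suppose that $H$ maps $\mathsf T(x)$ onto $\mathsf S(y)$. For $\eta\in\mathsf S(y)$, let $J\eta$ be the shortest vector with $(J\eta,\eta)\in\mathsf T(x)$. Thus $J$ describes how the completion must move when the known pixels move. If $J$ has singular values $\varsigma_i$, then
$$\kappa(x)=\sum_i\frac{\varsigma_i^2}{1+\varsigma_i^2}.$$
Each direction in which a completion responds strongly to its context costs it a factor of about $e^{-1/2}$. RePaint therefore favors completions that are insensitive to the known pixels. For a density on one linear subspace, $\kappa$ is constant, so that setting cannot reveal the bias.

As an example, take $n=p$ and define the **mirror mixture**
$$P^\lambda:=(1-\lambda)P^0+\lambda P^1. \tag{4}$$
In both components, $Y\sim\mathcal N(0,I_p)$. Under $P^0$, the block $U$ is an independent standard Gaussian, and under $P^1$ we have $U=Y$. Then $\kappa=0$ on the first component and $\kappa=p/2$ on the second. RePaint thus multiplies the odds of the copy $U=y$ by $e^{-p/4}$. For $p=20$ and $\lambda=1/2$, its limit gives the copy probability $1/(1+e^5)<0.7\%$ instead of $50\%$.

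## 4 Resampling with a Finite Budget

The limit in Section 3 may take very long to reach. We now show that the two samplers also separate on polynomial budgets.

### 4.1 A Lower Bound for RePaint

**Theorem 4 (Failure on Subexponential Budgets).** *There are absolute constants $c,C>0$ with the following property. Let $Y\sim\mathcal N(0,I_p)$, and take any schedule with $N\ge1$ iterations and $h_k\le(1+\tau_k)/2$. In each of the two cases below, RePaint satisfies*
$$\mathbb P\big(\|U^{(N)}-Y\|^2\ge p\big)\ge1-CNe^{-cp}.$$

*(a) The data law is $P^\lambda$ with $1-\lambda\ge e^{-cp}$, and the scores are exact.*

*(b) The data law is the Gaussian $P^1$, and RePaint uses a certain estimate $\hat s$, independent of the schedule, for which*
$$\sup_{\tau>0}\ \tau\,\mathbb E\|\hat s_\tau(X_\tau)-s_\tau(X_\tau)\|^2\le Ce^{-cp/4}.$$

The step condition says only that the DDPM parameters satisfy $\beta_t\le1/2$. In case (a), the correct answer is $U=Y$ with probability as high as $1-e^{-cp}$. Case (b) rules out any guarantee for RePaint with polynomially many steps and inverse-polynomial $L^2$ score error, even for Gaussian data on a subspace. We have not optimized the constants.

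### 4.2 Convergence Bound for the Frozen-Noise Sampler

Fix $0<\tau<\bar\tau$ and let $\Lambda:=\log(\bar\tau/\tau)$. For integers $R\ge2$ and $T\ge2\Lambda$, set
$$N=RT,\qquad \tau_k=\bar\tau e^{-\Lambda k/N}\quad(k\ge0),\qquad h_k=\tau_k-\tau_{k+R}. \tag{5}$$
Each iteration goes down $R$ rungs of a geometric ladder and back up $R-1$ rungs. The cost equals that of $T$ levels with $R$ repetitions each.

**Assumption 4 (Unconditional Score Error).** The estimate $\hat s$ satisfies
$$\frac1N\sum_{k<N}\tau_k\,\mathbb E\|\hat s_{\tau_k}(X_{\tau_k})-s_{\tau_k}(X_{\tau_k})\|^2\le\varepsilon^2 .$$

This error is measured under the training distribution. Given $(y,\xi)$, let $\nu_k$ be the law of $U$ given $Y_{\tau_k}=y+\sqrt{\tau_k}\xi$. Write $\gamma_\theta:=\mathcal N(0,\theta I_n)$, and define the *action*
$$\mathcal A:=\sum_{k<N}\frac{\mathbb E_{Y,\xi}\,W_2^2(\nu_k*\gamma_{\tau_{k+R}},\ \nu_{k+1}*\gamma_{\tau_{k+R}})}{\tau_k-\tau_{k+1}} .$$

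**Theorem 5 (Frozen Noise).** *Suppose that Assumption 4 holds. Let $\widehat P_{Y,\xi}$ be the output law, given $(Y,\xi)$, of the frozen-noise sampler with schedule (5) and score $\hat s$. Then*
$$\mathbb E\,\mathrm{KL}\big(q_\tau(\cdot\mid Y+\sqrt\tau\xi)\,\big\|\,\widehat P_{Y,\xi}\big)\le\underbrace{\frac{\mathbb E\|U\|^2}{2\bar\tau}+\frac n{4\bar\tau^2}}_{\text{initialization}}+\underbrace{\frac{\mathcal A}{R-1}}_{\text{mismatch}}+\underbrace{\frac{R\Lambda\varepsilon^2}2}_{\text{estimation}}+\underbrace{\frac{Rn(\Lambda^2+\Lambda)}T}_{\text{discretization}}.$$

In view of [18], the action cannot be expected to be small for every prior. It is small in the following model, where $P(\cdot\mid y)$ may be singular and may have arbitrarily many separated modes.

**Corollary 1.** *Let $Y$ have a log-concave density on an $r$-dimensional affine subspace. Let $U=F(Y,\zeta)$, where $\zeta$ is independent of $Y$ and each $F(\cdot,\zeta)$ is $L$-Lipschitz. Then*
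$$\mathcal A\le4L^2r\Lambda,\qquad \mathbb E\,W_2^2\big(q_\tau(\cdot\mid Y+\sqrt\tau\xi),\,P(\cdot\mid Y)\big)\le(2L^2r+n)\tau .$$

Every mirror mixture has this form with $L=1$ and $r=p$. Take $\tau$ to be a small constant, and take $\bar\tau$, $R$ and $T$ to be large multiples of $p$, $p\log p$ and $p^2\log^3p$. By Pinsker's and Markov's inequalities, the frozen-noise sampler then achieves
$$\mathbb P\big(\|U^{(N)}-Y\|^2<p\big)\ge\lambda-0.01$$
for large $p$ in both cases of Theorem 4, with $\lambda=1$ in case (b). On the same schedule, RePaint achieves this event with probability $e^{-\Omega(p)}$.

## 5 Proof Sketch of Theorem 3

Write $\sigma=\sqrt\tau$. The full proof is in Appendix E.

**Step 1: Reducing to a bounded weight.** We write $g_\tau=w_\tau a_\tau$ with $0\le w_\tau\le1$. A pair drawn from $P_Y(dy)\,a_\tau(u\mid y)\,du$ lies within $O(\sigma)$ of a point $X'\sim P$. Since $w_\tau$ is bounded, atypical points $X'$ can be ignored.

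**Step 2: Passing to the tangent spaces.** At $X'+\sigma v$, the conditional density is asymptotically proportional to $e^{-\|Bv\|^2/2}$. Here $B$ is the projection onto the orthogonal complement of $\mathsf T$ inside $\mathbb R^n\times\mathsf S$.

**Step 3: Averaging the weight.** Averaging the exponent over $\xi$ subtracts $\operatorname{Tr}(BH)/2=\kappa/2$. What remains is a ratio of Gaussian densities with mean one.

**Step 4: Conditioning on the known block.** We show that this computation remains valid conditionally on $Y$, which allows us to normalize.

## 6 Conclusion

We have identified the law that RePaint samples when resampling is unlimited and the final noise level then tends to zero. It is the true conditional law under finite mutual information, and an explicit exponential tilt of that law on data with tangent spaces. Freezing the noise on the known block removes the tilt and permits guarantees under $L^2$ score error. Two cases remain open: fractal data with infinite mutual information, and the exact limit when the jumps stay comparable to the noise level.

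## References

[1] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[2] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[3] B. Trippe et al. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. *ICLR*, 2023.

[4] A. Lugmayr, M. Danelljan, A. Romero, F. Yu, R. Timofte, L. Van Gool. RePaint: Inpainting using denoising diffusion probabilistic models. *CVPR*, 2022.

[5] L. Rout, A. Parulekar, C. Caramanis, S. Shakkottai. A theoretical justification for image inpainting using denoising diffusion probabilistic models. arXiv:2302.01217, 2023.

[6] E. Mathieu et al. Geometric neural diffusion processes. *NeurIPS*, 2023.

[7] L. Cornwall et al. Training-free guidance with applications to protein engineering. *NeurIPS workshop paper*, 2024.

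[8] S. Zhao, Y. Yang, S. Li, K. Fukumizu. Reusable conditional resampling via flow matching for constraint-based causal discovery. arXiv:2602.08315, 2026.

[9] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[10] Y. Song, S. Ermon. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

[11] Y. Liang, P. Ju, Y. Liang, N. Shroff. Theory on score-mismatched diffusion models and zero-shot conditional samplers. arXiv:2410.13746, 2024.

[12] W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025.

[13] J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint, 2023.

[14] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

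[15] X. Xu, Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. arXiv:2403.17042, 2024.

[16] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. *NeurIPS*, 2025.

[17] Y. Jiao, N. Li, C. Cai, Y. Chen, G. Li. Provable diffusion-based posterior sampling for linear inverse problems via DDIM. arXiv:2607.19333, 2026.

[18] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[19] G. Roberts, R. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 1996.

[20] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[21] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.

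# Appendix

## A Notation and Standard Facts

Balls $\mathbb B(x,s)$ are closed. Differential entropy is denoted by $\mathsf h$. We identify $\xi\in\mathbb R^p$ with $(0,\xi)\in\mathbb R^{n+p}$. Constants $c,C$ may change from line to line. We use the following known results.

**(F1) Ergodicity** [19]. Let $\pi$ be a smooth positive density with $\langle u,\nabla\log\pi(u)\rangle\le-c\|u\|^2+C$. Then the diffusion $dV_t=\nabla\log\pi(V_t)\,dt+\sqrt2\,dW_t$ satisfies
$$\mathrm{TV}(\mathrm{Law}(V_t),\pi)\le C'e^{-c't}(1+\mathbb E\|V_0\|^2)$$
for some $c',C'>0$ depending on $\pi$.

**(F2) Differentiation and rectifiability** [20, Chapter 2]. Let $\mu$ be a finite Borel measure on Euclidean space and $A$ a Borel set. Then $\mu(\mathbb B(x,s)\setminus A)/\mu(\mathbb B(x,s))\to0$ as $s\to0$, for $\mu$-almost every $x\in A$. If $\mu$ has a density with respect to $\mathcal H^m$ on a countable union of $m$-dimensional $C^1$ submanifolds, then (2) holds $\mu$-almost everywhere.

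**(F3) Transport and Fisher information** [21]. If $\mu$ is $\theta^{-1}$-strongly log-concave, the Talagrand and log-Sobolev inequalities give
$$W_2^2(\mu',\mu)\le\theta^2\,\mathbb E_{\mu'}\|\nabla\log(d\mu'/d\mu)\|^2 .$$

**(F4) Gaussian channel identities.** Let $\nu$ be a law on $\mathbb R^n$ with finite second moment. Let $\mathcal J(\theta)$ be the Fisher information of $\nu*\gamma_\theta$, and let $m(\theta)$ be the minimum mean squared error for estimating a sample of $\nu$ under noise $\gamma_\theta$. Then
$$\frac{d}{d\theta}\mathsf h(\nu*\gamma_\theta)=\frac{\mathcal J(\theta)}2,\qquad m(\theta)=n\theta-\theta^2\mathcal J(\theta).$$

**(F5) Random measures.** Let $\mu_\tau$ and $\mu$ be random probability measures. If $\int\varphi\,d\mu_\tau\to\int\varphi\,d\mu$ in probability for each bounded Lipschitz $\varphi$, then $\mathbb E\,d_{\rm BL}(\mu_\tau,\mu)\to0$. This follows by taking almost surely convergent subsequences along a countable convergence-determining family.

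The auxiliary Lemmas 1–4 are stated where they are first needed and proved in Appendix H.

## B Derivation of the RePaint Update

In DDPM notation, let $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. Dividing the iterate at time $t$ by $\sqrt{\bar\alpha_t}$ gives noise level $\tau=1/\bar\alpha_t-1$. Adjacent levels differ by $h=\beta_t/\bar\alpha_t=\beta_t(1+\tau)$.

We take reverse variance $\beta_t/\alpha_t$, use matching indices for the reverse and forward steps, and paste in the known block before every score call, including the first. A reverse step then becomes $x\mapsto x+h\nabla\log q_\tau(x)+\sqrt hZ$, and forward steps add independent Gaussian noise. The standard Gaussian initialization becomes $\mathcal N(0,(1+\tau_0)I)$.

After the reverse step of iteration $k$, RePaint sets the known block to $y$ plus fresh noise of variance $\tau_k-h_k$. It then adds noise of variance $f_k$ to both blocks. At the next score call, the known block is therefore $y+\sqrt{\tau_{k+1}}\xi_{k+1}$, with $\xi_{k+1}$ independent of the missing block and of the past. This is (1).

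## C Proof of Theorem 1

**Lemma 1.** *The function $\log q_\theta(x)$ is smooth in $(x,\theta)$. Uniformly for $\theta$ in a compact subset of $(0,\infty)$, it and each of its derivatives grow at most polynomially in $x$, and $\|s_\theta(x)\|\le C(1+\|x\|)$.*

For RePaint, put $b_\theta(u):=\mathbb E_\xi s_\theta(u,y+\sqrt\theta\xi)$ and $\pi:=\pi_\tau(\cdot\mid y)$. For the frozen-noise sampler, condition on $\xi$, and put $b_\theta(u):=s_\theta(u,y+\sqrt\theta\xi)$ and $\pi:=q_\tau(\cdot\mid y+\sqrt\tau\xi)$.

In both cases, Lemma 1 shows that $b$ is smooth in $(u,\theta)$, grows at most linearly in $u$, and satisfies $b_\tau=\nabla\log\pi$. Assumption 2 gives $\langle u,b_\theta(u)\rangle\le-c_1\|u\|^2+C$. Update (1) reads
$$U^{(k+1)}=U^{(k)}+h_kb_{\tau_k}(U^{(k)})+h_kM_k+\sqrt{2h_k+\tau_{k+1}-\tau_k}\,Z_k ,$$
where the $M_k$ are martingale differences with conditional second moment at most $C(1+\|U^{(k)}\|^2)$.

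### C.1 Step 1: Bounding the second moments

Let $e_k:=\mathbb E\|U^{(k)}\|^2-n\tau_k$, so that $e_0=n$. Once $\max_kh_k$ is small enough, expanding the square gives
$$e_{k+1}\le(1-c_1h_k)e_k+Ch_k.$$
Hence $\mathbb E\|U^{(k)}\|^2\le C$, uniformly in $k$ and in the schedule.

### C.2 Step 2: Comparing the end of the run with a diffusion

Fix $t_*>0$. Let $k_0$ be the largest index with $\sum_{k\ge k_0}h_k\ge t_*$, and let $t_k:=\sum_{k_0\le j<k}h_j$. By Definition 1, $t_N\to t_*$ and $\max_{k\ge k_0}|\tau_k-\tau|\to0$.

Realize the Gaussian terms from iteration $k_0$ onward as increments of a Brownian motion $W$ at the increasing times $2t_k+\tau_k-\tau_{k_0}$. Let
$$V_t=U^{(k_0)}+\int_0^tb_\tau(V_s)\,ds+W_{2t}.$$
With all sums over $k_0\le j<k$, we have
$$U^{(k)}-V_{t_k}=\sum_jh_j\big(b_\tau(U^{(j)})-b_\tau(V_{t_j})\big)+E_k,$$
where
$$\begin{aligned}E_k={}&\sum_jh_jM_j+\sum_jh_j(b_{\tau_j}-b_\tau)(U^{(j)})\\&+\Big(\sum_jh_jb_\tau(V_{t_j})-\int_0^{t_k}b_\tau(V_s)\,ds\Big)+\big(W_{2t_k+\tau_k-\tau_{k_0}}-W_{2t_k}\big).\end{aligned}$$

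By Doob's inequality and Step 1, the maximum over $k$ of the first term has second moment at most $Ct_N\max_jh_j\to0$. Linear growth and Gronwall's inequality then show that $\max_{k\ge k_0}\|U^{(k)}\|$ and $\sup_{t\le t_N}\|V_t\|$ are bounded in probability.

The other three terms therefore tend to zero in probability, uniformly in $k$, by uniform continuity of $b$ and of the Brownian path on compact sets. Since $b_\tau$ is Lipschitz on balls, a second application of Gronwall's inequality gives $U^{(N)}-V_{t_N}\to0$ in probability.

### C.3 Step 3: Applying ergodicity

By (F1) and Steps 1 and 2,
$$\limsup d_{\rm BL}(\mathrm{Law}(U^{(N)}),\pi)\le Ce^{-ct_*},$$
with constants independent of $t_*$. Let $t_*\to\infty$. For the frozen-noise sampler, finally average over $\xi$ by bounded convergence. ∎

## D Proof of Theorem 2

### D.1 A coupling

The following construction is also used in Appendix E. Put $\sigma=\sqrt\tau$. Draw $X'=(U',Y')\sim P$ and independent standard Gaussians $z\in\mathbb R^n$ and $\xi'\in\mathbb R^p$. Set
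$$\widetilde U:=U'+\sigma z,\qquad V:=Y'+\sigma\xi'.$$
Given these variables, draw $Y$ from the posterior law of the clean known block given the noisy value $V$. Let $\eta:=(Y-Y')/\sigma$.

The variables $Y$ and $Y'$ are conditionally i.i.d. given $V$. Hence $Y\sim P_Y$, and $(V-Y)/\sigma$ is a standard Gaussian independent of $Y$. Given $(Y,V)$, the variable $\widetilde U$ has density $q_\tau(\cdot\mid V)$. It follows that
$$\widetilde U\mid Y\sim a_\tau(\cdot\mid Y),\qquad(\widetilde U,Y)=X'+\sigma(z,\eta),\qquad\mathbb E\|\eta\|^2\le4p. \tag{6}$$
Moreover, given $(Y,Y')$, the variables $U'\sim P(\cdot\mid Y')$ and $z\sim\mathcal N(0,I_n)$ are independent.

**Lemma 2.** *For every bounded Borel map $\Psi$ from $\mathbb R^p$ to a separable Banach space, $\mathbb E\|\Psi(Y)-\Psi(Y')\|\to0$ as $\sigma\to0$.*

### D.2 Proof of part (a)

Let $\varphi$ be bounded and Lipschitz, and put $\Psi(y):=\int\varphi(u)P(du\mid y)$. By (6),
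$$\int\varphi(u)\,a_\tau(u\mid Y)\,du=\mathbb E[\Psi(Y')\mid Y]+O(\sigma).$$
By Lemma 2, this converges to $\Psi(Y)$ in $L^1(P_Y)$. Now apply (F5). ∎

### D.3 Proof of part (b)

We return to the variables of Section 2.1. Since $\int g_\tau(u\mid y)\,du\le1$, we have $\pi_\tau\ge g_\tau$. The noise in $Y_\tau$ is independent of $(U_\tau,Y)$, so
$$\mathbb E\log g_\tau(U_\tau\mid Y)=\mathbb E\log q_\tau(U_\tau\mid Y_\tau).$$
The expected KL divergence is therefore at most
$$\mathsf h(U_\tau\mid Y_\tau)-\mathsf h(U_\tau\mid Y)=I(U_\tau;Y\mid Y_\tau)=I(U_\tau;Y)-I(U_\tau;Y_\tau).$$
The entropies are finite by Assumption 1 and Gaussian smoothing, and the first equality uses the Markov chain $U_\tau\to Y\to Y_\tau$.

Data processing gives $I(U_\tau;Y)\le I(U;Y)$. Weak lower semicontinuity of mutual information gives $\liminf_{\tau\to0}I(U_\tau;Y_\tau)\ge I(U;Y)$. Thus the bound tends to zero when $I(U;Y)<\infty$. The last claim follows from Pinsker's inequality and $d_{\rm BL}(\mu*\gamma_\tau,\mu)\le\sqrt{n\tau}$. ∎

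## E Proof of Theorem 3

We need two facts about tangent spaces.

**Lemma 3.** *Suppose that (2) holds for $\mu$ at $x$, and let $\mu_\sigma(A):=\sigma^{-m}\mu(x+\sigma A)$. The following hold, with constants depending on $x$.*

*(i) $\mu(\mathbb B(x,s))\le Cs^m$ for all $s>0$, and $\mu(\mathbb B(x,s))\ge cs^m$ for $0<s\le1$.*

*(ii) For bounded continuous $\varphi$ and a standard Gaussian $Z$, locally uniformly in $v$,*
$$\int\varphi(v')e^{-\|v-v'\|^2/2}\mu_\sigma(dv')\to\theta(2\pi)^{m/2}e^{-\|v-\Pi_{\mathsf T}v\|^2/2}\,\mathbb E\varphi\big(\Pi_{\mathsf T}(v+Z)\big).$$

*(iii) For $\sigma\le1$, we have $\big|\log\int e^{-\|v-v'\|^2/2}\mu_\sigma(dv')\big|\le C(1+\|v\|^2)$.*

**Lemma 4.** *Under Assumption 3, $\mathsf T(x)\subseteq\mathbb R^n\times\mathsf S(y)$ for $P$-almost every $x=(u,y)$.*

For such $x$, let $\mathsf E:=\mathbb R^n\times\mathsf S(y)$ and $B:=\Pi_{\mathsf E}-\Pi_{\mathsf T(x)}$. Then $B$ is an orthogonal projection, and $\operatorname{Tr}(BH)=\kappa(x)\in[0,p]$.

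### E.1 Step 1: Reducing to a bounded weight

Let $w_\tau(u,y):=g_\tau(u\mid y)/a_\tau(u\mid y)\in[0,1]$, and fix a bounded Lipschitz function $\varphi$. In the coupling (6),
$$\mathcal G_\tau^\varphi(Y):=\int\varphi(u)\,g_\tau(u\mid Y)\,du=\mathbb E\big[\varphi(\widetilde U)\,w_\tau(\widetilde U,Y)\,\big|\,Y\big].$$
We will prove that
$$\mathcal G_\tau^\varphi(y)\to\int\varphi(u)\,e^{-\kappa(u,y)/2}P(du\mid y)\qquad\text{in }L^1(P_Y). \tag{7}$$
For $\varphi=1$, the limit is at least $e^{-p/2}$. Since $\int\varphi\,d\pi_\tau=\mathcal G^\varphi_\tau/\mathcal G^1_\tau$, the convergence in the theorem follows from (7) and (F5). The consistency criterion follows because $\pi_0(\cdot\mid y)=P(\cdot\mid y)$ exactly when $\kappa(\cdot,y)$ is $P(\cdot\mid y)$-almost surely constant.

### E.2 Step 2: Passing to the tangent spaces

Define
$$\psi_x(v):=e^{-\|Bv\|^2/2},\qquad \bar w_x(v):=\frac{\exp\mathbb E_\xi\log\psi_x(v+\xi)}{\mathbb E_\xi\,\psi_x(v+\xi)}\in[0,1].$$
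We claim that
$$\mathbb E\,\big|w_\tau(\widetilde U,Y)-\bar w_{X'}(z,\eta)\big|\to0. \tag{8}$$

Fix a typical $x=(u,y)$, and apply Lemma 3 to $P$ at $x$ and to $P_Y$ at $y$. For $v=(v_1,v_2)$, we have
$$\|v-\Pi_{\mathsf T(x)}v\|^2-\|v_2-\Pi_{\mathsf S(y)}v_2\|^2=\|Bv\|^2.$$
Hence there are constants $c_\sigma>0$ such that the functions
$$\psi_{x,\sigma}(v):=c_\sigma\,q_\tau(u+\sigma v_1\mid y+\sigma v_2)$$
converge to $\psi_x$ locally uniformly and satisfy $|\log\psi_{x,\sigma}(v)|\le C(1+\|v\|^2)$. By dominated convergence, $\mathbb E_\xi\log\psi_{x,\sigma}(v+\xi)\to\mathbb E_\xi\log\psi_x(v+\xi)$ locally uniformly in $v$.

The arithmetic mean requires a truncation. Let $a^K_\tau$, $w_\tau^K$ and $\bar w_x^K$ be defined as before, but with the factor $\mathbf 1\{\|\xi\|\le K\}$ inserted in the arithmetic means. The constant $c_\sigma$ cancels in the quotient, so $w_\tau^K(x+\sigma v)\to\bar w_x^K(v)$ locally uniformly in $v$. The law of $X'$ is fixed and $(z,\eta)$ is tight. Thus, for each $K$,
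$$w_\tau^K(\widetilde U,Y)-\bar w^K_{X'}(z,\eta)\to0\qquad\text{in probability.}$$

It remains to remove the truncation. By (6),
$$\mathbb E\,\frac{a^K_\tau(\widetilde U\mid Y)}{a_\tau(\widetilde U\mid Y)}=\mathbb P(\|\xi\|\le K),\qquad\text{and}\qquad 0\le w_\tau^K-w_\tau\le\frac{a_\tau}{a_\tau^K}-1 .$$
So $(w^K_\tau-w_\tau)(\widetilde U,Y)\to0$ in probability as $K\to\infty$, uniformly in $\tau$. Also, $\bar w_x^K\to\bar w_x$ locally uniformly, since $e^{-\|v\|^2/2}\le\psi_x(v)\le1$. The difference in (8) therefore tends to zero in probability. It is bounded by one, which proves (8).

### E.3 Step 3: Averaging the weight

Let $v=(z,\eta_0)$, with independent $z\sim\mathcal N(0,I_n)$ and $\eta_0\sim\mathcal N(0,2\Pi_{\mathsf S(y)})$. We claim that
$$\mathbb E\,\bar w_x(v)=e^{-\kappa(x)/2}. \tag{9}$$

If $B=0$, both sides equal one. Otherwise, let $\phi_0$ and $\phi_1$ be the densities of $\mathcal N(0,B)$ and $\mathcal N(0,B+BHB)$ on the range of $B$. We have $\mathbb E_\xi\|B(v+\xi)\|^2=\|Bv\|^2+\kappa(x)$ and $\mathbb E_\xi\,\phi_0(Bv+B\xi)=\phi_1(Bv)$. Thus
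$$\bar w_x(v)=e^{-\kappa(x)/2}\,\frac{\phi_0(Bv)}{\phi_1(Bv)} .$$
The covariance of $v$ is $\Pi_{\mathsf E}+\Pi_{\mathsf E}H\Pi_{\mathsf E}$, and $B\Pi_{\mathsf E}=B$. So $Bv$ has density $\phi_1$, and the ratio has mean one. This proves (9).

### E.4 Step 4: Conditioning on the known block

Define
$$\Psi(y,e):=\int\varphi(u)\,\mathbb E_z\bar w_{(u,y)}(z,e)\,P(du\mid y),\qquad e\in\mathbb R^p.$$
This function is bounded, measurable in $y$ and continuous in $e$. By (8), the Lipschitz property of $\varphi$, and the conditional independence stated after (6),
$$\mathcal G^\varphi_\tau(Y)=\mathbb E[\Psi(Y',\eta)\mid Y]+o_{L^1}(1).$$
Apply Lemma 2 to the map $y\mapsto\Psi(y,\cdot)\in C(\mathbb B(0,K))$, and then let $K\to\infty$, using the tightness of $\eta$. This gives
$$\mathcal G^\varphi_\tau(Y)=\mathbb E[\Psi(Y,\eta)\mid Y]+o_{L^1}(1).$$

Given $Y=y$, we can write $V=y+\sigma\xi$ with $\xi$ standard Gaussian. Given also $\xi$, the law of $-\eta=(Y'-y)/\sigma$ is proportional to $e^{-\|\xi-e\|^2/2}(P_Y)_\sigma(de)$, where $(P_Y)_\sigma$ is the rescaling of $P_Y$ at $y$. By Lemma 3(ii), this law converges weakly to $\mathcal N(\Pi_{\mathsf S(y)}\xi,\Pi_{\mathsf S(y)})$.

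Averaging over $\xi$, the law of $\eta$ given $Y=y$ converges weakly to $\mathcal N(0,2\Pi_{\mathsf S(y)})$, for almost every $y$. Hence, by (9),
$$\mathbb E[\Psi(y,\eta)\mid Y=y]\to\mathbb E\,\Psi(y,\eta_0)=\int\varphi(u)\,e^{-\kappa(u,y)/2}P(du\mid y).$$
Bounded convergence yields (7). ∎

## F Proof of Theorem 4

By enlarging $C$, we may assume that $p$ exceeds any absolute constant.

### F.1 Step 1: Computing the score

Let $\rho:=1/(1+\tau)$. Under both components of (4), $Y_\tau\sim\mathcal N(0,I/\rho)$. Given $Y_\tau=v$, the law of $U_\tau$ is $\mathcal N(0,I/\rho)$ under $P^0$ and $\mathcal N(\rho v,(1-\rho^2)I/\rho)$ under $P^1$. The score of $P^\lambda$ is therefore
$$s_\tau(u,v)=\rho\,(-u+\omega\Phi),\qquad\Phi:=\frac{\rho v-\rho^2u}{1-\rho^2}, \tag{10}$$
where $\omega$ is the posterior probability of $P^1$.

Let $\ell$ be the log-likelihood ratio of the noised $P^1$ to the noised $P^0$. Then $\omega\le\min\{1,e^\ell/(1-\lambda)\}$. Put $\chi:=\rho^2/(1-\rho^2)$. Since $-\log(1-\rho^2)\le\chi$,
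$$\begin{aligned}\ell&=-\frac p2\log(1-\rho^2)-\frac\chi2\big(\rho\|u\|^2+\rho\|v\|^2-2\langle u,v\rangle\big)\\&\le\frac\chi2\big(p-\rho\|u\|^2-\rho\|v\|^2+2\langle u,v\rangle\big).\end{aligned} \tag{11}$$

### F.2 Step 2: Coupling with a chain that ignores the known block

Let $\rho_k:=1/(1+\tau_k)$, $\beta_k:=h_k\rho_k\le1/2$ and $V_k:=Y+\sqrt{\tau_k}\xi_k$. Define $G_0:=U^{(0)}$ and
$$G_{k+1}:=(1-\beta_k)G_k+\sqrt{h_k+f_k}\,Z_k .$$
By (10), the difference $D_k:=U^{(k)}-G_k$ satisfies $D_0=0$ and
$$D_{k+1}=(1-\beta_k)D_k+\beta_k\,\omega_k\Phi_k, \tag{12}$$
where $\omega_k$ and $\Phi_k$ are evaluated at $(U^{(k)},V_k)$.

The vector $G_k$ is independent of $Y$ and has law $\mathcal N(0,(1+e_k)I/\rho_k)$, where $e_0=0$ and
$$\frac{e_{k+1}}{\rho_{k+1}}=\frac{(1-\beta_k)^2e_k+\beta_k^2}{\rho_k}.$$
Since $\rho_{k+1}\le\rho_k/(1-\beta_k)$ and $\beta_k\le1/2$, we get $0\le e_{k+1}\le(1-\beta_k)e_k+\beta_k$. Hence $e_k\in[0,1]$.

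Set $\rho_*:=10^{-4}$. By Gaussian and chi-squared tail bounds, the following hold for all applicable $k\le N$ with probability at least $1-CNe^{-cp}$:

1. $\rho_k\|G_k\|^2\in[0.9p,\,3p]$.
2. $\|Y\|^2$ and $\rho_k\|V_k\|^2$ lie in $[3p/4,\,2p]$.
3. $\langle G_k,Y\rangle\le p/32$ whenever $\rho_k>\rho_*$.
4. $\langle U^{(k)},\xi_k\rangle\le\rho_*\sqrt p\,\|U^{(k)}\|/32$.

Item 4 holds because $\xi_k$ is independent of $U^{(k)}$. This is the only place where fresh noise is used.

### F.3 Step 3: Keeping the two chains close

On this event, we show by induction that $\|D_k\|\le\sqrt p/50$. Suppose that this holds at $k$. Item 1 gives $\rho_k\|U^{(k)}\|^2\in[3p/4,4p]$, and so
$$\|\Phi_k\|\le\sqrt{\rho_kp}\;\frac{\sqrt2+2\rho_k}{1-\rho_k^2}.$$
By (12), it suffices to show that $\omega_k\|\Phi_k\|\le\sqrt p/50$.

If $\rho_k\le\rho_*$, then $\|\Phi_k\|\le2\sqrt{\rho_*p}=\sqrt p/50$, as required.

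If $\rho_k>\rho_*$, then items 2–4 give
$$\langle U^{(k)},Y\rangle\le\frac p{32}+\frac{\sqrt2\,p}{50}\le\frac p{16},\qquad\sqrt{\tau_k}\,\langle U^{(k)},\xi_k\rangle\le\frac p{16}. \tag{13}$$
Thus $\langle U^{(k)},V_k\rangle\le p/8$, and (11) gives $\ell\le-p\chi/8$, where $\chi\ge\rho_*^2$. Choosing $c\le\rho_*^2/16$, we obtain $\omega_k\le e^{-p\chi/16}$. For large $p$,
$$\omega_k\|\Phi_k\|\le4\sqrt p\,(1+\chi)\,e^{-p\chi/16}\le4\sqrt p\,e^{-(p/16-1)\rho_*^2}\le\sqrt p/50 .$$
This completes the induction.

If $\rho_N>\rho_*$, the first bound in (13) gives $\|U^{(N)}-Y\|^2\ge3p/4+3p/4-p/8\ge p$. If $\rho_N\le\rho_*$, then $\|U^{(N)}\|\ge80\sqrt p$, and the same conclusion holds. This proves (a).

### F.4 Step 4: Proving part (b)

Let $\hat s$ be the score of $P^\lambda$ with $\lambda=1-e^{-cp}$. The law of $Y$ and the iteration are the same as in part (a), so it remains to bound the score error under $P^1$.

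By (10), this error is $-\rho(1-\omega)\Phi$. Under the noised $P^1$, we have $\Phi\sim\mathcal N(0,\rho I/(1-\rho^2))$. If $q^0$ and $q^1$ are the noised component densities, then
$$\mathbb E(1-\omega)=\int\frac{(1-\lambda)\,q^0q^1}{(1-\lambda)q^0+\lambda q^1}\le\frac{1-\lambda}\lambda .$$
The Cauchy–Schwarz inequality and the identity $\tau\rho=1-\rho$ give
$$\tau\,\mathbb E\|\hat s_\tau-s_\tau\|^2\le\frac{\tau\rho^3(p+1)}{1-\rho^2}\sqrt{\frac{1-\lambda}\lambda}\le(p+1)\sqrt{\frac{1-\lambda}{\lambda}}\le Ce^{-cp/4}.$$
This proves (b). ∎

## G Proofs of Theorem 5 and Corollary 1

Put $\delta_k:=\tau_k-\tau_{k+1}$ and $\beta:=1-e^{-\Lambda/T}\le\Lambda/T\le1/2$. Schedule (5) satisfies
$$h_k=\beta\tau_k,\qquad\tau_{k+R}=(1-\beta)\tau_k,\qquad f_k=\sum_{j=1}^{R-1}\delta_{k+j}\ge\frac{(R-1)\,\delta_k}2 .$$

### G.1 Step 1: Constructing a reference chain

Fix $(Y,\xi)$ and let $V_k:=Y+\sqrt{\tau_k}\xi$. Then $\nu_k*\gamma_{\tau_k}=q_{\tau_k}(\cdot\mid V_k)$, whose score is $s_{\tau_k}(\cdot,V_k)$. We view each iteration of the sampler as two Gaussian transitions: a denoising transition of variance $h_k$, followed by a noising transition of variance $f_k$.

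We build a Markov chain with $\bar U_k\sim\nu_k*\gamma_{\tau_k}$, also using two transitions per iteration.

* Draw $A_k$ from $\bar U_k$ by the exact reverse of adding noise $\gamma_{h_k}$. Then $A_k\sim\nu_k*\gamma_{\tau_{k+R}}$.
* Draw $D_k$ given $A_k$ so that $(A_k,A_k+D_k)$ optimally couples $\nu_k*\gamma_{\tau_{k+R}}$ and $\nu_{k+1}*\gamma_{\tau_{k+R}}$. Set $\bar U_{k+1}:=A_k+D_k+\sqrt{f_k}Z$, with a fresh standard Gaussian $Z$.

The law of $\bar U_N$ is the target in Theorem 5. By data processing and the chain rule, the KL divergence of interest is at most the initial divergence plus the sum of the expected transition divergences. All expectations are under the reference chain.

### G.2 Step 2: Bounding the initialization, mismatch and estimation errors

By convexity of KL, the initial divergence, averaged over $(Y,\xi)$, is at most
$$\frac{\mathbb E\|U\|^2}{2(1+\bar\tau)}+\frac n2\Big(\log\Big(1+\frac1{\bar\tau}\Big)-\frac1{1+\bar\tau}\Big)\le\frac{\mathbb E\|U\|^2}{2\bar\tau}+\frac n{4\bar\tau^2}.$$

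Again by convexity, the $k$-th noising transition contributes at most $\mathbb E\|D_k\|^2/(2f_k)$. These terms sum to at most $\mathcal A/(R-1)$.

By Tweedie's formula, $\mathbb E[A_k\mid\bar U_k]=\bar U_k+h_ks_{\tau_k}(\bar U_k,V_k)$. The $k$-th denoising transition therefore contributes exactly
$$\frac{h_k}2\,\mathbb E\|(\hat s_{\tau_k}-s_{\tau_k})(\bar U_k,V_k)\|^2+\Delta_k,$$
where
$$\Delta_k:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(A_k\mid\bar U_k)\,\big\|\,\mathcal N(\mathbb E[A_k\mid\bar U_k],h_kI)\big).$$
After averaging over $(Y,\xi)$, the pair $(\bar U_k,V_k)$ has density $q_{\tau_k}$. By Assumption 4, the score terms thus sum to at most $\beta N\varepsilon^2/2\le R\Lambda\varepsilon^2/2$.

### G.3 Step 3: Bounding the discretization error

Let $\mathcal J$ and $m$ be as in (F4) for $\nu_k$. Then
$$\begin{aligned}\mathbb E\|A_k-\mathbb E[A_k\mid\bar U_k]\|^2&=nh_k-h_k^2\mathcal J(\tau_k),\\ \mathsf h(A_k\mid\bar U_k)&=\mathsf h(A_k)+\tfrac n2\log(2\pi eh_k)-\mathsf h(\bar U_k).\end{aligned}$$
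Substituting these into the definition of $\Delta_k$ gives
$$\Delta_k=\mathsf h(\bar U_k)-\mathsf h(A_k)-\frac{h_k}2\mathcal J(\tau_k)=\frac12\int_{\tau_{k+R}}^{\tau_k}\big(\mathcal J(\theta)-\mathcal J(\tau_k)\big)\,d\theta .$$
For $\theta$ in this range, (F4) and the monotonicity of $m$ give
$$\mathcal J(\theta)-\mathcal J(\tau_k)\le n\Big(\frac1\theta-\frac1{\tau_k}\Big)+\frac{m(\tau_k)-m(\tau_{k+R})}{\tau_k^2}.$$
Integrating and using $\beta\le1/2$, we obtain
$$\Delta_k\le\frac{n\beta^2}2+\frac\beta{2\tau_k}\big(m(\tau_k)-m(\tau_{k+R})\big).$$

Let $M(\theta):=\mathbb E\|U-\mathbb E[U\mid X_\theta]\|^2$. Averaging over $(Y,\xi)$ gives $\mathbb E\,m(\tau_k)=M(\tau_k)$. It also gives $\mathbb E\,m(\tau_{k+R})\ge M(\tau_{k+R})$, because $Y_{\tau_k}$ is a degraded version of $Y_{\tau_{k+R}}$. With $r_k:=M(\tau_k)/\tau_k\in[0,n]$, the sum telescopes:
$$\begin{aligned}\sum_{k<N}\mathbb E\Delta_k&\le\frac{Nn\beta^2}2+\frac\beta2\sum_{k<N}\big(r_k-r_{k+R}+\beta r_{k+R}\big)\\&\le Nn\beta^2+\frac{Rn\beta}2\le\frac{Rn(\Lambda^2+\Lambda)}T .\end{aligned}$$
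Adding the four contributions proves Theorem 5. ∎

### G.4 Proof of Corollary 1

Noise orthogonal to the affine support of $Y$ does not affect the posterior, so we may work in $\mathbb R^r$. Let $\mu_k$ be the law of the clean known block given $Y_{\tau_k}=y+\sqrt{\tau_k}\xi$. It is $\tau_k^{-1}$-strongly log-concave, and
$$\nabla\log\frac{d\mu_k}{d\mu_{k+1}}(y')=(y'-y)\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)-\xi\Big(\frac1{\sqrt{\tau_{k+1}}}-\frac1{\sqrt{\tau_k}}\Big).$$
If $Y'\sim\mu_k$, then $\mathbb E\|Y'-Y\|^2$ is twice a minimum mean squared error, so it is at most $2r\tau_k$. By (F3) and Minkowski's inequality,
$$\big(\mathbb E\,W_2^2(\mu_k,\mu_{k+1})\big)^{1/2}\le\frac{\delta_k}{\tau_k}\sqrt{2r\tau_k}+\frac{\delta_k\sqrt r}{2\sqrt{\tau_k}}\le2\delta_k\sqrt{r/\tau_k}.$$

The measure $\nu_k$ is the law of $F(Y',\zeta)$. Using the same $\zeta$ on both sides gives $W_2(\nu_k,\nu_{k+1})\le L\,W_2(\mu_k,\mu_{k+1})$. Convolution does not increase $W_2$, so
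$$\mathcal A\le4L^2r\sum_{k<N}\frac{\delta_k}{\tau_k}\le4L^2r\Lambda.$$
For the second claim, couple $F(Y',\zeta)+\sqrt\tau Z$, where $Y'\sim\mu_N$, with $F(Y,\zeta)$. Their mean squared distance is at most $2L^2r\tau+n\tau$. ∎

## H Auxiliary Lemmas and Proofs

### H.1 Proof of Proposition 1

We first verify Assumption 2. If $\|X\|\le D$ almost surely, Tweedie's formula gives $\langle u,s_\tau(u,v)\rangle\le(-\|u\|^2+D\|u\|)/\tau$. For a finite Gaussian mixture, $s_\tau$ is a pointwise convex combination of the missing blocks of $-(\Sigma_i+\tau I)^{-1}(x-m_i)$. These matrices are positive definite, so $\langle u,s_\tau\rangle\le-c\|u\|^2+C\|u\|(1+\|v\|)$. Young's inequality completes both cases.

For Assumption 3, consider a connected open set on which $G$ is analytic. Off a relatively closed null set, the derivative of $G$ has its maximal rank $m$. By the constant rank theorem, $G$ is locally a submersion onto an $m$-dimensional submanifold. It therefore locally sends a Lebesgue density to a density with respect to $\mathcal H^m$.

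Taking countable covers, we can write $P=\sum_mP_m$, where $P_m$ has an $\mathcal H^m$-density on a countable union of $m$-dimensional submanifolds. Each $P_m$ has tangent spaces almost everywhere by (F2), and the case $m=0$ is immediate. The $P_m$ are mutually singular. By the first part of (F2), the other components thus do not affect the limit (2) at $P_m$-almost every point. The same argument applied to $HG$ handles $P_Y$. ∎

### H.2 Proof of Lemma 1

Choose $D$ with $\mathbb P(\|X\|\le D)\ge1/2$. Then
$$\tfrac12e^{-(\|x\|+D)^2/(2\theta)}\le\int e^{-\|x-x'\|^2/(2\theta)}P(dx')\le1 .$$
This bounds $|\log q_\theta(x)|$ by $C(1+\|x\|^2)$. It also gives, for $t\ge0$,
$$\mathbb P\big(\|X-x\|^2>(\|x\|+D)^2+2\theta t\ \big|\ X_\theta=x\big)\le2e^{-t}.$$
Hence the $j$-th posterior moment of $\|X-x\|$ is at most $C_j(1+\|x\|)^j$. Every derivative of $\log q_\theta$ is a polynomial in $1/\theta$ and the posterior moments of $X-x$. In particular, the gradient in $x$ is $\mathbb E[X-x\mid X_\theta=x]/\theta$. ∎

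### H.3 Proof of Lemma 2

Approximate $\Psi$ in $L^1(P_Y)$ by a simple function, and then approximate its indicators by bounded Lipschitz functions. For any $\delta>0$, this gives a Lipschitz map $\Psi_\delta$ within $\delta$ of $\Psi$ in $L^1(P_Y)$. Both $Y$ and $Y'$ have law $P_Y$, so (6) yields
$$\mathbb E\|\Psi(Y)-\Psi(Y')\|\le2\delta+2\sigma\sqrt p\,\mathrm{Lip}(\Psi_\delta).$$
Let $\sigma\to0$ and then $\delta\to0$. ∎

### H.4 Proof of Lemma 3

For small $s$, part (i) follows by applying (2) to continuous functions above and below the indicator of the unit ball. For the remaining $s$, it follows from monotonicity and finite total mass.

Thus $\mu_\sigma(\mathbb B(0,s))\le Cs^m$ for all $s$ and $\sigma$. In part (ii), the contribution of $\|v'\|>K$ is therefore small for large $K$, uniformly in $\sigma$ and in bounded $v$. After a continuous cutoff, the integrands indexed by $v$ in a compact set have a common compact support and form a compact family in the supremum norm. So (2) applies to them uniformly. Evaluating the Gaussian integral over $\mathsf T$ gives the stated limit.

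For part (iii), restricting to the unit ball gives the lower bound $c\,e^{-(\|v\|+1)^2/2}$. The inequality $e^{-\|v-v'\|^2/2}\le e^{\|v\|^2/2-\|v'\|^2/4}$ gives the upper bound $Ce^{\|v\|^2/2}$. ∎

### H.5 Proof of Lemma 4

For integers $r\ge0$ and $j\ge1$, define the closed set
$$K_{r,j}:=\{y:\ P_Y(\mathbb B(y,s))\ge s^r/j\ \text{ for all }0<s\le1\}.$$
By Lemma 3(i) and (F2), $P$-almost every $x=(u,y)$ has the following properties. Both tangent spaces exist. With $r=\dim\mathsf S(y)$, the point $y$ lies in some $K=K_{r,j}$. Finally, $x$ is a $P$-density point of $\mathbb R^n\times K$.

Let $m=\dim\mathsf T(x)$, and fix $v=(v_1,v_2)\in\mathsf T(x)$ and $\delta>0$. By (2), the ball $\mathbb B(x+\sigma v,\delta\sigma)$ has mass at least $c\sigma^m$ for small $\sigma$. By the density property and Lemma 3(i), its part outside $\mathbb R^n\times K$ has mass $o(\sigma^m)$. Hence some point of $K$ lies within $\delta\sigma$ of $y+\sigma v_2$. By the definition of $K$,
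$$\sigma^{-r}P_Y\big(\mathbb B(y+\sigma v_2,2\delta\sigma)\big)\ge\delta^r/j$$
for all small $\sigma$. By (2) for $P_Y$, the ball $\mathbb B(v_2,2\delta)$ must meet $\mathsf S(y)$. Since $\delta$ is arbitrary, $v_2\in\mathsf S(y)$. ∎
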